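# Step-Size Invariance in Solving Extensive-Form Games: A Worst-Case Barrier for Greedy CFR and Polylogarithmic Regret by Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regret minimization (CFR) is *infoset step-size invariant* if rescaling the values observed at any information set leaves its iterates unchanged. A recent analysis of PCFR⁺ conjectures that this property is what prevents fast convergence. We study the conjecture for worst-case rates, measuring a game by its depth, number of actions and chance-weighted size. The number of information sets may grow with the horizon $T$.

We first prove that the barrier exists for every deterministic invariant learner that is *greedy*. This class contains zero-initialized CFR, CFR⁺, DCFR, PCFR⁺, PDCFR⁺ and IR-PCFR⁺. For each such learner and each $T$, we construct a two-player zero-sum game of depth three and constant chance-weighted size. In it, each of the first $T$ iterates has constant duality gap. Every weighted average of them, even one chosen in hindsight, has gap $\Omega(1/\sqrt T)$.

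We then show that invariance alone costs at most polylogarithmic factors. Given $T$ and a bound on the depth, our invariant algorithm with simultaneous updates has polylogarithmic counterfactual regret at every information set of every finite multiplayer general-sum game with perfect recall. An information set that observes its exact values keeps this guarantee even if all other learners receive adversarial feedback.

## 1. Introduction

Extensive-form games (EFGs) describe sequential interaction under private information. Large instances are usually solved by CFR (Zinkevich et al., 2007), which places an online learner at each information set (infoset). The leading variants, CFR⁺ (Tammelin et al., 2015), DCFR (Brown & Sandholm, 2019), PCFR⁺ (Farina et al., 2021) and PDCFR⁺ (Xu et al., 2024), all use forms of regret matching.

These learners do not depend on the scale of their inputs. This matters because counterfactual values differ by many orders of magnitude across a game tree, and Chakrabarti et al. (2024) identify it as a source of their practical strength. Their worst-case guarantee, however, is only $O(1/\sqrt T)$, whereas tuned first-order methods achieve $O(1/T)$.

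Our starting point is the last-iterate analysis of PCFR⁺ by Anonymous (n.d.). Its Remark 5.5 observes that the known fast rates, in both zero-sum and general-sum EFGs, constrain the step size. It conjectures that invariance is the main obstacle to fast average-iterate convergence of PCFR⁺ and its invariant relatives. Zhang et al. (2025) and Sullins & Kash (2026) obtain invariant $O(1/T)$ rates for zero-sum EFGs with a full-reach equilibrium, but their constants depend on the game. This leaves a basic question: *what does invariance cost in the worst case?*

We show that the answer depends on how abruptly a learner reacts to an unexpectedly large input. **Our contributions** are three-fold.

1. **The barrier holds for greedy learners** (Theorem 5.3). For each deterministic greedy invariant learner, there is a zero-sum game of depth three in which no average of the first $T$ iterates has gap below $1/(300\sqrt T)$. This holds for simultaneous and for alternating updates. The game depends on the learner and on $T$, and has $O(T^2)$ infosets.
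2. **Any fixed immediate reaction is costly** (Proposition 5.5). An invariant learner that is reactive with margin $\rho$ has self-play regret $\Omega(\rho\sqrt T)-O(1)$ in some general-sum game of depth two.
3. **Invariance is compatible with a rate $\tilde O(1/T)$** (Theorem 6.2). Filtered CFR (FCFR) uses simultaneous updates and knows the horizon and a depth bound. Its regret at an infoset is polylogarithmic and proportional to that infoset's own payoff scale. The bound holds for any number of players and does not depend on the number of infosets. It needs exact feedback at that infoset only.

## 2. Related Work

**Invariant Learning in Games.** Zhang et al. (2025) introduce the learner IR-PRM⁺ and analyze its extragradient version. Sullins & Kash (2026) analyze it with the previous utility as the prediction. Their CFR variant, IR-PCFR⁺, is covered by our lower bound. Tsuchiya et al. (2026) obtain fast rates in normal-form games with dynamics that are invariant under a common rescaling of all utilities. Their main algorithms use the path lengths of the opponents' gradients. Here each infoset may be rescaled separately and sees only its own inputs.

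**Fast Rates for CFR.** With tuned step sizes, stable-predictive CFR (Farina et al., 2019) and Reg-CFR (Liu et al., 2023) converge at rate $O(T^{-3/4})$. Farina et al. (2023) reach $O(1/T)$ using a tuned step size and inner fixed-point iterations. They also give numerical evidence of slow convergence in a $3\times3$ game, and prove that geometrically growing adversarial losses destabilize regret matching⁺. Our lower bound uses this destabilizing mechanism. The new step is to generate it inside zero-sum self-play and turn it into a duality gap.

**Smoothness and Higher-Order Prediction.** Syrgkanis et al. (2015) derive $O(T^{1/4})$ regret from the stability of optimistic learners. Daskalakis et al. (2021) reach polylogarithmic regret through higher-order smoothness of the joint trajectory. Liu et al. (2026) and Abbadi et al. (2026) obtain constant regret in normal-form games of known utility scale using higher-order predictors. We take the idea of higher-order prediction from this line of work. Our learner differs in enforcing smoothness on every input sequence. As a result, its regret has no term for corruption of the other players' feedback, unlike the bound of Tsuchiya et al. (2025, Thm 6). That bound also covers players who deviate from the algorithm, which ours does not.

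## 3. Preliminaries

We use the $\ell_1$ norm for strategies and the $\ell_\infty$ norm for utilities. The symbol $\circ$ is the coordinatewise product and $[\cdot]^+$ is the positive part. For a power series, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients. Constants written $C$ or hidden in $O(\cdot)$ are absolute.

### 3.1. Imperfect-Information Extensive-Form Games

We consider finite games with perfect recall, chance moves, any number of players, and terminal payoffs $U_i$. Player $i$ has infosets $\mathcal I_i$, and $A(I)$ is the action set at $I$. The **depth** $H$ is the largest number of player decisions along a play.

Fix a behavioral profile $\sigma$, an infoset $I\in\mathcal I_i$ and an action $a\in A(I)$. Modify $\sigma$ so that player $i$ takes the actions leading to $I$ and then takes $a$. The **counterfactual value** $v^\sigma(I,a)$ is the expectation of $U_i\cdot\mathbb 1\{\text{the play visits }I\}$ under the modified profile.

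In a two-player zero-sum game, the **duality gap** $\mathrm{Gap}$ of a profile is the sum of the two players' best-response gains. Strategies are always averaged in sequence form.

### 3.2. Finding Equilibria via Online Learning

A **local learner** is a deterministic rule mapping past inputs $u_1,\dots,u_{t-1}\in\mathbb R^n$ to a distribution $x_t$ on $n$ actions. CFR runs one copy at each infoset.

Under simultaneous updates, the input at $I$ is $u_t=v^{\sigma^t}(I,\cdot)$. Under alternating updates, one player updates first, and the other player's inputs are computed against that new strategy.

The **counterfactual regret** is
$$R^T(I)=\max_{a}\sum_{t=1}^T\Big(v^{\sigma^t}(I,a)-\langle v^{\sigma^t}(I,\cdot),\sigma^t(I)\rangle\Big).$$
The external regret of player $i$ satisfies (Zinkevich et al., 2007)
$$R_i^T\le\sum_{I\in\mathcal I_i}[R^T(I)]^+.\tag{1}$$
The empirical distribution of play is a $(\max_i[R_i^T]^+/T)$-coarse correlated equilibrium. In a two-player zero-sum game, the uniform average has gap $(R_0^T+R_1^T)/T$.

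## 4. Optimization Objective

**Invariance.** A local learner is **invariant** if multiplying its whole input sequence by a positive constant never changes its outputs. In zero-initialized CFR⁺ and PCFR⁺, the step size at an infoset only multiplies that infoset's inputs. For them, this definition is exactly infoset step-size invariance.

**Chance-Weighted Size.** A *selector* chooses an action at every decision node and need not respect infosets. For $I\in\mathcal I_i$, put
$$B_I=\max_{\text{selectors}}\ \mathbb E\big[\,|U_i|\cdot\mathbb 1\{\text{the play visits }I\}\big],\qquad \mathcal B=\sum_I B_I .$$
Then $|v^\sigma(I,a)|\le B_I\le\max|U_i|$. Infosets that chance rarely allows contribute little to $\mathcal B$.

**Uniform Rates.** The classical analysis of regret matching gives $R^T(I)\le 2B_I\sqrt{|A(I)|T}$. So CFR has gap $O(\mathcal B\sqrt{A_{\max}/T})$, where $A_{\max}=\max_I|A(I)|$, however many infosets there are. We ask whether an invariant learner can improve the exponent of $T$ with a constant depending only on $H$, $A_{\max}$ and $\mathcal B$. Such bounds remain meaningful when there are far more infosets than iterations.

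## 5. Convergence Analysis of Greedy Invariant CFR

The lower bounds use only two actions, $0$ and $1$, and inputs of the form $u_t=(0,d_t)$. Let $p_t$ be the probability of action $1$.

**Definition 5.1.** A learner is **reactive with margin $\rho>0$** if there are numbers $p^+,p^-$ with $p^+-p^-=\rho$ such that, for every $t$, the map $(d_1,\dots,d_t)\mapsto p_{t+1}$ is continuous at $(0,\dots,0,\pm1)$ and equals $p^\pm$ there. It is **greedy** if, in addition:

- $p^+=1$, $p^-=0$ and $p_1=1/2$;
- $p_{t+1}=0$ whenever $d_1,\dots,d_t$ are all negative.

Thus a greedy learner follows its first signal and does not play an action that has always been worse.

**Proposition 5.2.** *The local learners of CFR, CFR⁺, DCFR, DCFR⁺, PCFR⁺, PDCFR⁺ and IR-PCFR⁺ are invariant and greedy when they start from zero regrets, use the uniform strategy as default, and take any prediction from the preceding round.*

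### 5.1. A Barrier for Every Average of the Iterates

**Theorem 5.3.** *Fix a greedy invariant learner, a horizon $T$, and either simultaneous or alternating updates. There is a two-player zero-sum game with payoffs in $[-1,1]$, two actions per infoset, $H\le3$, $\mathcal B\le3$ and $O(T^2)$ infosets with the following property. If $\boldsymbol x_i^t$ are the sequence-form iterates of CFR with this learner, then for all probability vectors $\omega^0,\omega^1\in\mathbb R^T$,*
$$\mathrm{Gap}\Big(\sum_t\omega^0_t\boldsymbol x_0^t,\ \sum_t\omega^1_t\boldsymbol x_1^t\Big)\ \ge\ \frac{\min_i\|\omega^i\|_2}{300}\ \ge\ \frac1{300\sqrt T}.$$
*In particular, each of the first $T$ iterates has gap at least $1/300$.*

The proof, in Appendix B, has three ingredients.

1. A chain of infosets acts as a clock and releases one new signal per round.
2. The signals reach *source* infosets with tiny but geometrically increasing weights. By invariance, the sources respond with full-size moves of our choosing.
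3. The opponent observes these moves only at infosets behind an action that it stops playing after round one. Nothing feeds back to the sources, yet a best response can take that action and exploit them.

*Remark 5.4.* (1) The order $1/\sqrt T$ is tight on this class of games, by the bound for CFR in Section 4. (2) The game depends on $T$ and has exponentially small chance probabilities. The theorem is therefore consistent with asymptotic rates whose constants depend on the game, such as those of Sullins & Kash (2026). (3) The theorem does not cover extragradient updates, or the perturbed and regularized algorithms of Anonymous (n.d.).

### 5.2. A Barrier for Reactive Learners

In general-sum games, greediness is not needed.

**Proposition 5.5.** *Fix an invariant learner that is reactive with margin $\rho$, and a horizon $T$. There is a two-player general-sum game with payoffs in $[-1,1]$, two actions per infoset, $H\le2$ and $\mathcal B\le2$, in which simultaneous CFR with this learner gives some player external regret at least $\rho\sqrt{T-1}/21-5$.*

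This applies, for example, to Hedge with learning rate $(\sum_s d_s^2)^{-1/2}$. It also shows that a reactive invariant learner with uniformly polylogarithmic regret must have margin $\tilde O(1/\sqrt T)$.

## 6. Convergence Analysis of Filtered CFR

We now construct an invariant learner whose response to a surprise starts very gently. It normalizes the *prediction error* of its input and then undoes the prediction filter.

For a horizon $T\ge2$, set $k=\max\{5,\lceil(\ln T)/\pi\rceil\}$ and $N=k^2$. Define
$$c_j=\frac{k^2(1-\cos(j/k))}{j^2},\qquad Q(z)=\sum_{j=1}^{N}c_jz^j,\qquad E(z)=\Big(1-\frac{Q(z)}N\Big)^{N},$$
$$\delta=E(1),\qquad W=E/\delta,\qquad F=1/W .$$
A power series acts on a sequence by convolution, as in $(Ea)_t=\sum_{j\ge0}E_ja_{t-j}$. We write $\Delta=1-z$ for the backward difference. Since $E_0=1$, the value $(Ea)_t$ is the error of a linear prediction of $a_t$ from its past. Lemma A.3 shows that $\delta=\Theta(T^{-1/2})$ and that $F$ is an averaging filter.

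Given a depth parameter $h\ge1$, put
$$m(z_1,z_2)=\frac{W(z_1z_2)-W(z_2)}{(1-z_1)W(z_1)W(z_2)},\qquad K=\max\{1,\|m\|_1\},\qquad G=1+2\|E\|_1,$$
$$\eta=\frac1{48hKG},\qquad\gamma=\frac\eta T .$$
These numbers depend only on $T$ and $h$.

**Algorithm 1 (local learner of FCFR, with $n$ actions).** Let $x_t$ be uniform and $M_t=0$, $w_t=\bar\nu_t=0$ for $t\le0$. For $t=1,\dots,T$:

1. Predict $\hat w_t=\delta\bar\nu_{t-1}-\sum_{j\ge1}E_jw_{t-j}$.
2. Let $\tilde x_t\propto x_{t-1}\circ\exp(\eta\hat w_t)$, and play $x_t=(1-\gamma)\tilde x_t+\gamma\mathbf 1/n$.
3. Observe $u_t$. By convention, $u_s=u_1$ for $s\le0$.
4. Set $\nu_t=(Wu)_t$, $M_t=\max\{M_{t-1},\|\nu_t\|_\infty\}$ and $\bar\nu_t=\nu_t/M_t$, with $0/0=0$.
5. Set $w_t=\hat w_t+\delta(\bar\nu_t-\bar\nu_{t-1})$.

Step 2 is the fixed-share update of Herbster & Warmuth (1998). Steps 1 and 5 give $Ew=\delta\bar\nu$, so
$$w=F\bar\nu,\qquad \hat w=w-\delta\Delta\bar\nu.\tag{2}$$
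Since $E$ has degree $k^4$, the learner uses $O(\log^4T)$ memory per action and as many arithmetic operations per action and round.

### 6.1. Invariant Smoothness on Every Input

For a sequence $a$ that is constant for $t\le0$, define
$$\|a\|_{W,t}=\sup_{s\le t}\|(Wa)_s\|.$$
A sequence with $\|a\|_{W,t}\le1$ is predictable to within $\delta$.

**Theorem 6.1.** *Algorithm 1 is invariant. On every input sequence, its outputs satisfy*
$$\|\Delta x\|_{W,T}\le\frac1{hK},\tag{3}$$
*and for every $\tau\le T$ and every distribution $x^*$,*
$$\sum_{t=1}^\tau\langle u_t,x^*-x_t\rangle\le C\,h\log^5T\,\log(nhT)\,\|u\|_{W,\tau}.\tag{4}$$
*In particular, its regret against any adversary is $\tilde O(h\sqrt T)\max_t\|u_t\|_\infty$.*

The same norm appears in (3) and (4). So the smoothness that each learner guarantees is the smoothness that the other learners need.

### 6.2. Fast Average-Iterate Convergence

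**Theorem 6.2.** *Consider a finite perfect-recall game of depth at most $H$ with any number of players. Suppose every infoset runs Algorithm 1 with the same $T$ and $h$, under simultaneous updates. If infoset $I$ receives its true counterfactual values, then, whatever inputs the other infosets receive, for all $\tau\le T$,*
$$R^\tau(I)\le C\,B_I\,h\,e^{H/h}\log^5T\,\log(|A(I)|hT).$$

**Corollary 6.3.** *Run FCFR with $h=H$, simultaneous updates and true counterfactual values, and let*
$$\epsilon_T=C\,\mathcal BH\log^5T\,\log(A_{\max}HT)/T .$$
*The empirical distribution of play is an $\epsilon_T$-coarse correlated equilibrium. In a two-player zero-sum game, the uniform average has gap at most $\epsilon_T$.*

*Remark 6.4.* (1) On the games of Theorem 5.3, FCFR has gap $O(\log^6T/T)$, while the greedy learner has gap $\Omega(1/\sqrt T)$. (2) With $h=1$, a learner needs no information about the rest of the game, at the price of a factor $e^H$. (3) Restarting all learners together with horizons $2,4,8,\dots$ removes the need to know $T$ and costs one more logarithm.

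## 7. Conclusions

For uniform worst-case rates, the conjectured barrier exists for all greedy invariant learners, and neither alternation nor reweighting of the iterates removes it. Invariance alone does not impose it, since FCFR achieves $\tilde O(1/T)$ even in multiplayer general-sum games.

We do not know whether an invariant learner can attain a uniform $O(1/T)$ rate without logarithms. The guarantee for FCFR concerns averages, its constants are not optimized, and we make no claim about its practical speed.

## A. Auxiliary Results

**Lemma A.1.** *For a reactive invariant learner, a horizon $T$ and $\xi>0$, there is $\Lambda\ge1$ such that for all $t\le T$,*
$$d_t\ne0\ \text{ and }\ |d_t|\ge\Lambda\max_{s<t}|d_s|\quad\Longrightarrow\quad|p_{t+1}-p^{\operatorname{sign}d_t}|\le\xi .$$

*Proof.* By invariance, divide the history by $|d_t|$. It is then within $1/\Lambda$ of $(0,\dots,0,\pm1)$. Apply continuity at these $2T$ points. ∎

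**Lemma A.2.** *There are $n=O(T^2)$ vectors $\chi^1,\dots,\chi^n\in\{\pm1\}^T$ such that for every $c\in\mathbb R^T$,*
$$\frac1n\sum_{j=1}^n[\langle c,\chi^j\rangle]^+\ge\frac{\|c\|_2}{2\sqrt3}.$$

*Proof.* There are $T$ four-wise independent uniform signs on a uniform sample space of size $O(T^2)$ (Alon et al., 1986). For $X=\langle c,\chi\rangle$, we have $\mathbb EX=0$, $\mathbb EX^2=\|c\|_2^2$ and $\mathbb EX^4\le3\|c\|_2^4$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\|c\|_2/\sqrt3$. Finally, $\mathbb E[X]^+=\frac12\mathbb E|X|$. ∎

The next lemma adapts to causal filters the classical principle that a submultiplicative weight defines a convolution algebra (a Beurling algebra).

**Lemma A.3.** *Let $D=2k^2(1+2\ln k)$.*

1. *The coefficients of $F$ are nonnegative and sum to $1$. Also $F_0=\delta$ and $\sum_jjF_j\le2D$.*
2. *$\delta=\Theta(T^{-1/2})$.*
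3. *$\|E\|_1=O(D^{1/2})$ and $\|m\|_1=O(D^{3/2})$.*

*Proof.* For $|x|\le2\pi$, the standard Fourier series gives
$$g(x):=\sum_{j\ge1}\frac{1-\cos jx}{j^2}=\frac{\pi|x|}2-\frac{x^2}4 .$$
Hence $\sum_{j\ge1}c_j=\pi k/2-1/4$. For $|\vartheta|\le\pi$, the product-to-sum formula gives
$$\sum_{j\ge1}c_j(1-\cos j\vartheta)=k^2\Big[g(\vartheta)+g(\tfrac1k)-\tfrac12g(\vartheta+\tfrac1k)-\tfrac12g(\vartheta-\tfrac1k)\Big]=\varphi(\vartheta),$$
where $\varphi(\vartheta)=\frac{\pi k^2}2\min\{|\vartheta|,1/k\}$. As a function on the circle, $\varphi$ is subadditive, and $0\le\varphi\le\pi k/2$. Since $0\le c_j\le2k^2/j^2$,
$$\sum_{j>N}c_j\le2,\qquad Q'(1)=\sum_{j\le N}jc_j\le D.$$

Let $r=e^{1/D}$. If $1\le\varrho\le r^2$ and $j\le N\le D/2$, then $\varrho^j-1\le4j/D$. Therefore $|Q(\varrho e^{i\vartheta})-Q(e^{i\vartheta})|\le4$.

On the disc $|z|\le r^2$, it follows that $|Q|\le\pi k/2+4\le N/2$, using $k\ge5$. So $E$ has no zero there, and $|\log E+Q|\le|Q|^2/N\le6$. Combining these estimates,
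$$\ln\delta=-\frac{\pi k}2+O(1),\qquad\ln|W(\varrho e^{i\vartheta})|=\varphi(\vartheta)+O(1)\quad(1\le\varrho\le r^2).\tag{5}$$
The first relation and the choice of $k$ prove part 2.

The series $F=\delta(1-Q/N)^{-N}$ has nonnegative coefficients, with $F(0)=\delta$ and $F(1)=1$. Moreover $F'(1)=Q'(1)/(1-Q(1)/N)\le2D$. This proves part 1.

By (5), $|E|=\delta|W|=O(1)$ on $|z|=r$. Parseval's identity gives $\sum_jE_j^2r^{2j}=O(1)$. Since $\sum_jr^{-2j}=O(D)$, the Cauchy–Schwarz inequality gives $\|E\|_1=O(D^{1/2})$.

The numerator of $m$ is a polynomial divisible by $1-z_1$, so $m$ is holomorphic for $|z_1|,|z_2|<r^2$. On $|z_1|=|z_2|=r$, relation (5), subadditivity and $\varphi\ge0$ give $|m|\le C/|1-z_1|$. The mean of $|1-z_1|^{-2}$ over $|z_1|=r$ is $1/(r^2-1)\le D/2$. Thus $\sum_{i,j}m_{ij}^2r^{2i+2j}=O(D)$. Since $\sum_{i,j}r^{-2i-2j}=O(D^2)$, Cauchy–Schwarz gives $\|m\|_1=O(D^{3/2})$. ∎

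Because $a=FWa$, part 1 implies $\|a_s\|\le\|a\|_{W,t}$ for $s\le t$. Because $W(1)=1$, a constant sequence $a$ has $\|a\|_{W,t}=\|a\|$. We also have $\|\Delta a\|_{W,t}\le2\|a\|_{W,t}$.

**Lemma A.4.** *Let "$\cdot$" be a bilinear map between finite-dimensional normed spaces with $\|a\cdot b\|\le\|a\|\|b\|$. For sequences $a,b$ that are constant for $t\le0$,*
$$\|a\cdot b\|_{W,t}\le\Big(\sup_{s\le t}\|a_s\|+K\|\Delta a\|_{W,t}\Big)\|b\|_{W,t}\le3K\|a\|_{W,t}\|b\|_{W,t}.$$

*Proof.* We have
$$(W(a\cdot b))_s-a_s\cdot(Wb)_s=\sum_lW_l\,(a_{s-l}-a_s)\cdot b_{s-l}=-\sum_lW_l\sum_{i=0}^{l-1}(\Delta a)_{s-i}\cdot b_{s-l}.$$
The coefficient array on the right has generating function $(W(z_1z_2)-W(z_2))/(1-z_1)$. Substituting $\Delta a=F(W\Delta a)$ and $b=F(Wb)$ multiplies it by $F(z_1)F(z_2)$. The right-hand side therefore equals the absolutely convergent sum
$$\sum_{i,j\ge0}m_{ij}\,(W\Delta a)_{s-i}\cdot(Wb)_{s-j}.$$
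For $s\le t$, its norm is at most $K\|\Delta a\|_{W,t}\|b\|_{W,t}$. This proves the first inequality. The second follows from the facts above and $1+2K\le3K$. ∎

## B. Proofs for the Lower Bounds

### B.1. Proof of Proposition 5.2

All the updates are positively homogeneous, so the learners are invariant. They are also symmetric in the two actions and depend only on utility differences. It therefore suffices to check histories with all $d_s<0$, and histories at or tending to $(0,\dots,0,1)$.

**Regret matching and its discounted and predictive forms.** Let $r_t=(-p_td_t,(1-p_t)d_t)$ be the instantaneous regret. The state $R_t$ is obtained by multiplying the coordinates of $R_{t-1}$ by factors in $(0,1]$, adding $r_t$, and clipping at zero in the "+" variants.

The next strategy is proportional to $[P_t]^+$. Without prediction, $P_t=R_t$. In PCFR⁺ and PDCFR⁺, $P_t=\lambda_{t+1}R_t+r_t$ with $\lambda_{t+1}\in(0,1]$.

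Suppose all $d_s<0$. Then $R_1(0)>0\ge R_1(1)$ and $p_2=0$. From then on $r_t=(0,d_t)$, so these signs persist and $p_{t+1}=0$.

Now let the history tend to $(0,\dots,0,1)$, so that $R_{t-1}\to0$.

- If $p_t\le1/2$, then $P_t(1)\ge d_t/2-o(1)$ and $P_t(0)\le o(1)$. Hence $p_{t+1}\to1$.
- If $p_t>1/2$, then $P_{t-1}(1)>0$, which implies $R_{t-1}(1)>0$. (In the predictive variants, $R_{t-1}(1)=0$ would force $r_{t-1}(1)\le0$.) Hence $P_t(1)>0$. Also $r_t(0)\le-d_t/2$ gives $P_t(0)\le0$ near the limit. So $p_{t+1}=1$.

At the limit point itself, $R_{t-1}=0$ and $p_{t+1}=1$.

**IR-PRM⁺** (Zhang et al., 2025, Alg. 2). The state is $\tilde r_t\ge0$, and the prediction is $\hat u_t=u_{t-1}$. The learner forms $r_t=\tilde r_t+\hat u_t-c\mathbf 1$, with $c$ chosen so that $\|[r_t]^+\|_2=\|\tilde r_t\|_2$, and plays $x_t\propto[r_t]^+$. It then sets
$$g_t=u_t-\hat u_t-\langle u_t-\hat u_t,x_t\rangle\mathbf 1,\qquad\tilde r_{t+1}=[r_t+g_t]^+.$$
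While $\tilde r_t=0$, it uses $r_t=\hat u_t=0$ and plays uniformly. Since $g_t\perp[r_t]^+$,
$$\|\tilde r_t\|_2\le\|\tilde r_{t+1}\|_2\le\|\tilde r_t\|_2+\|g_t\|_2.$$

Suppose all $d_s<0$. Induction gives $\tilde r_t=(|d_1|/2,0)$ and $r_t=(|d_1|/2,d_{t-1})$ for $t\ge2$. So $p_t=0$.

Near $(0,\dots,0,1)$, we have $\tilde r_t=o(1)$ and $g_t(0)\le0$, so $\tilde r_{t+1}(0)=o(1)$. Also $\tilde r_{t+1}\ne0$: this follows from monotonicity of the norm if $\tilde r_t\neq 0$, and from $g_t(1)>0$ otherwise. Thus
$$r_{t+1}(1)-r_{t+1}(0)=\tilde r_{t+1}(1)-\tilde r_{t+1}(0)+d_t\ge\|\tilde r_{t+1}\|_2\ge r_{t+1}(1).$$
Hence $r_{t+1}(0)\le0$ and $p_{t+1}=1$. ∎

### B.2. Proof of Theorem 5.3

We treat simultaneous updates first. Let $\xi=1/(200\sqrt T)$. Take $\Lambda$ from Lemma A.1 and $\chi^1,\dots,\chi^n$ from Lemma A.2. Put
$$\kappa=\frac1{8\Lambda},\qquad\Gamma=4\Lambda+4,\qquad\varepsilon=\frac{\kappa}{16nT\Gamma^T}.$$

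**(I) The game.** Call the players Max and Min. We identify each infoset with its probability of playing action $1$.

- Max has an *anchor* $\alpha$, *clock* infosets $a^1,\dots,a^T$, a *gate* $q$, and *listeners* $\ell^1,\dots,\ell^n$. The listeners follow action $1$ at the gate.
- Min has an anchor $\beta$, clock infosets $b^1,\dots,b^T$, and *sources* $y^1,\dots,y^n$.

Write $\tilde a^l=a^l-\alpha$, $\tilde b^l=b^l-\beta$ and $\tilde y^j=y^j-\beta$. Set $\tilde a^0=\tilde b^0=1$ and $\tilde a^{T+1}=\tilde b^{T+1}=0$. For signs $\theta_{l,j}$ to be chosen, define
$$f=f_{\rm clock}+f_{\rm steer}+f_{\rm gate}+24(\beta-\alpha),$$
where
$$f_{\rm clock}=\frac1T\sum_{l=1}^T\big(\tilde a^l\tilde b^{l-1}-\tilde b^l\tilde a^{l-1}-\kappa a^l+\kappa b^l\big),$$
$$f_{\rm steer}=-\varepsilon\sum_{j=1}^n\tilde y^j\sum_{l=0}^T\theta_{l,j}\Gamma^l\tilde a^l,$$
$$f_{\rm gate}=\frac1n\sum_{j=1}^n\Big(q\ell^j-\frac\alpha2\Big)g^j-3\xi q,\qquad g^j:=2\tilde y^j-1.$$

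Expand $f$ into monomials without merging like terms. The absolute coefficients of the three parts sum to at most $9$, $\kappa/(2T)$ and $8$ respectively, hence to at most $18$ together. The sum $S$ of all absolute coefficients of $f$ is therefore at most $66$.

The game is played as follows.

1. Chance draws a monomial with probability $|\text{coefficient}|/S$.
2. The infoset of Min in that monomial, if any, moves.
3. The infoset of Max in it, if any, moves without seeing Min's action. For $q\ell^j$, the gate moves, and the listener moves if the gate chose $1$.
4. Max receives the sign of the coefficient if every infoset in the monomial chose $1$, and $0$ otherwise.

A player observes only which of its infosets is to move. This game has perfect recall, depth at most $3$, and expected payoff $f/S$. Each $B_I$ is at most the probability that the monomial contains $I$, so $\mathcal B\le3$.

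Action $0$ always has counterfactual value $0$. By invariance we may drop positive constant factors from the inputs. The input $d$ is then $g^j$ at listener $\ell^j$, the partial derivative of $f$ at Max's other infosets, and minus the partial derivative at Min's infosets.

**(II) Anchors.** The inputs at $\alpha$ and $\beta$ are always at most $18-24<0$. By greediness, $\alpha_1=\beta_1=1/2$, and $\alpha_t=\beta_t=0$ for $t\ge2$.

The input at a source is
$$d_t(y^j)=\varepsilon\sum_l\theta_{l,j}\Gamma^l\tilde a_t^l-\frac2n\Big(q_t\ell^j_t-\frac{\alpha_t}2\Big).\tag{6}$$
Consider the *auxiliary run* in which the last term of (6) is deleted. We will choose the signs so that this term vanishes along the auxiliary run. The auxiliary run is then the true run.

**(III) The clock.** We claim that, for every choice of signs and every round $t\le T$,
$$\tilde a_t^l=\tilde b_t^l=0\ \text{ for }l\ge t,\qquad\tilde a_t^{t-1},\ \tilde b_t^{t-1}\ge\tfrac12.\tag{7}$$
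This holds for $t=1$. The clock inputs are
$$T\,d_s(a^l)=\tilde b_s^{l-1}-\tilde b_s^{l+1}-\kappa+e_{s,l},\qquad T\,d_s(b^l)=\tilde a_s^{l-1}-\tilde a_s^{l+1}-\kappa,$$
where $|e_{s,l}|\le\kappa/2$ comes from $f_{\rm steer}$.

Assume (7) through round $t$. For $s\le t$ and $l>s$, both displayed quantities lie in $[-2\kappa,0)$. So clock infosets with $l>t$ play $0$ in round $t+1$.

For $l=t$, the quantities lie in $[-2\kappa,0)$ before round $t$. In round $t$ they are at least $1/2-2\kappa\ge1/4=2\kappa\Lambda$. Lemma A.1 gives $a^t_{t+1},b^t_{t+1}\ge1-\xi$. This proves (7).

**(IV) The sources.** By (7), only terms of index at most $l$ appear in (6) in round $l+1$. The term of index $l$ has sign $\theta_{l,j}$ and magnitude at least $\varepsilon\Gamma^l/2$. The sum of the other terms, and each earlier input, has magnitude at most $2\varepsilon\Gamma^{l-1}$. Since $\Gamma/2-2=2\Lambda$, Lemma A.1 gives
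$$|g_t^j-\theta_{t-2,j}|\le2\xi\qquad(2\le t\le T).\tag{8}$$

We also need to know when each sign first matters. The signs of index $l$ enter the input of $a^l$, whose strategy is fixed through round $l$ by (7). They enter the source inputs only from round $l+1$, and the anchors' strategies do not depend on them. By induction on the round, they affect no clock strategy before round $l+1$ and no source strategy before round $l+2$.

The strategy $\ell_t^j$ is determined by $g_1^j,\dots,g_{t-1}^j$. It therefore depends only on signs of index at most $t-3$.

**(V) The gate.** For $t=2,\dots,T$ in order, choose $s_t\in\{\pm1\}$ such that
$$s_t\sum_j\ell_t^j\chi_t^j\le0,$$
and set $\theta_{t-2,j}=s_t\chi_t^j$. This is well defined by (IV). Set $s_1=1$ and all remaining signs to $1$.

The input at the gate is $d_t(q)=\frac1n\sum_j\ell_t^jg_t^j-3\xi$. In round $1$ it is negative, because $g_1^j=-1$. In later rounds it is at most $2\xi-3\xi<0$, by (8). Greediness gives $q_t=0$ for $t\ge2$.

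Hence $q_t\ell_t^j-\alpha_t/2=0$ for $t\ge2$. For $t=1$ it equals $\frac14-\frac14=0$. The auxiliary run is the true run.

**(VI) The gap.** Let $\omega$ be Min's weights and $\omega'$ be Max's weights. Write $\bar g^j=\sum_t\omega_tg_t^j\in[-1,1]$. Max's averaged sequence-form variables satisfy $\bar\alpha=\bar q=\omega_1'/2$ and $\overline{q\ell^j}=\omega_1'/4$.

Let Max deviate to $\alpha=0$, $q=1$ and $\ell^j=\mathbb 1\{\bar g^j>0\}$. Since $\partial f/\partial\alpha\le-6$, this raises $f$ by at least
$$3\omega_1'+\frac1n\sum_j[\bar g^j]^+-3\xi-\frac{\omega_1'}4\ \ge\ \frac1n\sum_j[\bar g^j]^+-3\xi.$$
Since $\partial f/\partial\beta\ge6$, Min's deviation to $\beta=0$ lowers $f$ by at least $3\omega_1$.

By (8) and $g_1^j=-1$,
$$\bar g^j\ge\sum_{t=1}^T\omega_ts_t\chi_t^j-2\omega_1-2\xi.$$
Apply Lemma A.2 to the vector $(\omega_ts_t)_t$ and add the two gains. Using $\|\omega\|_2\ge T^{-1/2}$,
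$$S\cdot\mathrm{Gap}\ge\frac{\|\omega\|_2}{2\sqrt3}-5\xi\ge\frac{\|\omega\|_2}4 .$$
As $S\le66$, this proves the theorem for simultaneous updates.

**(VII) Alternating updates.** Let Max be the player who updates first. Omit the term $l=0$ from $f_{\rm steer}$, and use
$$f_{\rm clock}=\frac1T\sum_{l=1}^T\big(\tilde a^l\tilde b^{l-1}-\tilde a^l\tilde b^l-\kappa a^l+\kappa b^l\big).$$
The coefficient bounds and the behavior of the anchors are unchanged. The clock inputs become
$$T\,d_s(a^l)=\tilde b_s^{l-1}-\tilde b_s^l-\kappa+e_{s,l},\qquad T\,d_s(b^l)=\tilde a_{s+1}^l-\tilde a_{s+1}^{l+1}-\kappa .$$
The induction in (III) again proves (7), now treating Max's update and then Min's update in each round.

Max's variables in (6) now carry the time index $t+1$. So the term of index $l$ dominates in round $l$, and (8) holds with $\theta_{t-1,j}$ in place of $\theta_{t-2,j}$. Signs of index $l$ affect no source before round $l+1$, so $\ell_t^j$ depends only on signs of index at most $t-2$.

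We may therefore set $\theta_{t-1,j}=s_t\chi_t^j$ in (V). The gate inputs are again negative, and the deleted term $q_{t+1}\ell_{t+1}^j-\alpha_{t+1}/2$ is zero. Step (VI) applies unchanged. ∎

### B.3. Proof of Proposition 5.5

Use the monomial construction of B.2, but pay each monomial to one player only. We can then prescribe the input of each infoset separately, as any affine function of the opponent's strategies. Take $\Lambda$ from Lemma A.1 with $\xi=1/T$.

Let $Z_0^0=Z_1^0=1$. For $1\le l\le T$, give player $i$ two infosets with inputs $Z_{1-i}^{l-1}$ and $-Z_{1-i}^{l-1}$. Let $Z_i^l$ be the strategy of the first minus that of the second. By induction and invariance, $Z_i^l$ is $0$ through round $l$ and equals $\rho$ in round $l+1$.

Give player $0$ a source $y$ with input $\sum_{l=0}^T\theta_l\Gamma^lZ_1^l$, where $\Gamma=(2\Lambda+2)/\rho$. Give player $1$ an infoset $\ell$ with input $g=y-(p^++p^-)/2$. As in (IV),
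$$|g_t-\rho\theta_{t-2}/2|\le\xi\qquad(2\le t\le T),$$
and $\ell_t$ does not depend on $\theta_{t-2}$.

Draw the signs independently and uniformly. The moment bound from the proof of Lemma A.2, together with $|g_1|\le1$, gives
$$\mathbb E\Big(\Big[\sum_tg_t\Big]^+-\sum_t\ell_tg_t\Big)\ge\frac{\rho\sqrt{T-1}}{4\sqrt3}-2T\xi-2\ge\frac{\rho\sqrt{T-1}}7-4 .$$
Fix signs attaining at least this value.

By invariance, scale the inputs of all infosets other than $\ell$ so that their absolute coefficients sum to at most $1/T$. Then $1\le S\le3$. Player $1$ moves at most once per play, so its external regret is the sum of its local regrets. Before division by $S$, the infosets other than $\ell$ contribute at least $-1$. The claim follows. ∎

## C. Proofs for Filtered CFR

### C.1. Proof of Theorem 6.1

Rescaling the inputs rescales $\nu_t$ and $M_t$ by the same factor and leaves $\bar\nu_t$ unchanged. So the learner is invariant.

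**(I) Smoothness.** By (2), $W\hat w=\bar\nu-E\Delta\bar\nu$. Since $\|\bar\nu_t\|_\infty\le1$, we have $\|\hat w\|_{W,T}\le G$.

Put $\epsilon=1/(hK)$, so that $\eta G=\epsilon/48$. We prove $\|\Delta x\|_{W,t}\le\epsilon$ by induction on $t$. It is trivial for $t\le0$.

Let $y_s=x_{s-1}$. The induction hypothesis says $\|\Delta y\|_{W,t}\le\epsilon$. By Lemma A.4, multiplying by $y$, either coordinatewise or in an inner product, increases $\|\cdot\|_{W,t}$ by a factor of at most $1+K\epsilon\le2$. In particular, $\|y\|_{W,t}\le2$.

Set $b=\exp(\eta\hat w)-\mathbf 1$ and $\mu=\langle y,b\rangle$. Expand the exponential and use the second inequality of Lemma A.4, noting that $3K\eta G\le1$:
$$\|b\|_{W,t}\le\frac{e^{3K\eta G}-1}{3K}\le2\eta G,\qquad\|\mu\|_{W,t}\le4\eta G.$$
Since $3K\|\mu\|_{W,t}\le1/2$, the geometric series for $1/(1+\mu)$ gives
$$\Big\|\frac{b-\mu\mathbf 1}{1+\mu}\Big\|_{W,t}\le12\eta G .$$
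Now $\tilde x-y=y\circ(b-\mu\mathbf 1)/(1+\mu)$, where $\tilde x_s$ is uniform for $s\le 0$. Hence $\|\tilde x-y\|_{W,t}\le24\eta G=\epsilon/2$. Finally,
$$\Delta x=(1-\gamma)(\tilde x-y)+\gamma(\mathbf 1/n-y),$$
so $\|\Delta x\|_{W,t}\le\epsilon/2+3\gamma\le\epsilon$. This proves (3).

**(II) Regret.** Since $\nu_s=(Wu)_s=u_1$ for $s\le1$, we have $M_\tau=\|u\|_{W,\tau}$. By (2),
$$u_t=(u_t-M_tw_t)+M_t\hat w_t+\delta M_t(\Delta\bar\nu)_t .$$
We bound the regret against each of these three terms.

*First term.* For $t\ge1$ and $s\le t$,
$$\|\nu_s-M_t\bar\nu_s\|_\infty\le M_t-M_s.$$
For $s\ge1$ this follows from $\nu_s=M_s\bar\nu_s$. For $s\le0$ it follows from $\|u_1\|_\infty=M_1\le M_t$. Using $u=F\nu$, $w=F\bar\nu$ and Lemma A.3,
$$\sum_{t=1}^\tau\|u_t-M_tw_t\|_\infty\le\sum_jF_j\sum_{t=1}^\tau(M_t-M_{t-j})\le M_\tau\sum_jjF_j\le2DM_\tau .$$
This term contributes at most $4DM_\tau$.

*Second term.* We have $\hat w_t=\sum_{j\ge1}F_j\bar\nu_{t-j}+\delta\bar\nu_{t-1}$, so $\|\hat w_t\|_\infty\le1$. The multiplicative update satisfies
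$$\eta\langle\hat w_t,x^*-\tilde x_t\rangle=\mathrm{KL}(x^*\|x_{t-1})-\mathrm{KL}(x^*\|\tilde x_t)-\mathrm{KL}(\tilde x_t\|x_{t-1}).$$
Let $L_t=\mathrm{KL}(x^*\|x_t)\in[0,\ln(n/\gamma)]$ and $a_t=\|\tilde x_t-x_{t-1}\|_1$. The mixing step gives $L_t\le\mathrm{KL}(x^*\|\tilde x_t)+2\gamma$ and $\|x_t-\tilde x_t\|_1\le2\gamma$. With Pinsker's inequality and $\gamma=\eta/T$,
$$\langle\hat w_t,x^*-x_t\rangle\le\frac{L_{t-1}-L_t}\eta-\frac{a_t^2}{2\eta}+\frac4T .$$
Since $M_t$ is nondecreasing, summation by parts yields
$$\sum_{t=1}^\tau M_t\langle\hat w_t,x^*-x_t\rangle\le M_\tau\Big(\frac{\ln(n/\gamma)}\eta+4\Big)-\sum_{t=1}^\tau\frac{M_ta_t^2}{2\eta}.$$

*Third term.* The sequence $M_t(x^*-x_t)$ is zero at $t=0$. Its increments have norm at most $2(M_t-M_{t-1})+M_t(a_t+2\gamma)$, and its final norm is at most $2M_\tau$. Summation by parts and $\delta\le1$ give
$$\delta\sum_{t=1}^\tau M_t\langle(\Delta\bar\nu)_t,x^*-x_t\rangle\le6M_\tau+\delta\sum_{t=1}^\tau M_ta_t .$$

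Add the three bounds and use $\delta a-a^2/(2\eta)\le\eta\delta^2/2$:
$$\sum_{t=1}^\tau\langle u_t,x^*-x_t\rangle\le M_\tau\Big(\frac{\ln(n/\gamma)}\eta+4D+10+\frac{\eta\delta^2T}2\Big).$$
By Lemma A.3, $\delta^2T=O(1)$ and $1/\eta=O(hD^2)=O(h\log^5T)$. Also $\ln(n/\gamma)=O(\log(nhT))$. This proves (4).

For arbitrary inputs,
$$\|u\|_{W,T}\le\frac{\|E\|_1}{\delta}\max_t\|u_t\|_\infty=O(\sqrt{DT})\max_t\|u_t\|_\infty,$$
which gives the adversarial bound. ∎

### C.2. Proof of Theorem 6.2 and Corollary 6.3

Inequality (3) holds on every input sequence. So every infoset $J$ satisfies $\|\Delta\sigma(J)\|_{W,T}\le1/(hK)$, whatever feedback it receives. All strategies are uniform for $t\le1$, which agrees with the convention $u_t=u_1$ for $t\le0$.

Fix $I\in\mathcal I_i$ and $a\in A(I)$. Force player $i$ to take the actions leading to $I$ and then $a$. Replace the payoff by $0$ at leaves that do not follow $I$. For a node $o$, define two quantities in this modified game:

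- $V_t(o)$ is the expected payoff from $o$ under $\sigma^t$;
- $b(o)$ is the largest expected absolute payoff from $o$, over selectors that respect the forced actions.

Let $H(o)$ be the largest number of decisions from $o$ to a leaf. We claim that
$$\|V(o)\|_{W,T}\le(1+1/h)^{H(o)}\,b(o).$$

At a leaf, $V(o)$ is constant and the claim holds. At chance nodes and forced nodes, it follows from the claim for the children and the triangle inequality. At any other decision node, in an infoset $J$,
$$V_t(o)=\big\langle\sigma^t(J),\,(V_t(oa'))_{a'\in A(J)}\big\rangle .$$
Lemma A.4 then gives
$$\|V(o)\|_{W,T}\le(1+1/h)\max_{a'}\|V(oa')\|_{W,T}.$$
Since $b(o)=\max_{a'}b(oa')$, the claim follows by induction.

At the root, $V_t=v^{\sigma^t}(I,a)$ and $b\le B_I$. Taking the maximum over $a$, the input sequence at $I$ satisfies $\|u\|_{W,T}\le e^{H/h}B_I$. Substituting this into (4) proves Theorem 6.2.

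Corollary 6.3 follows by taking $h=H$ and summing over infosets in (1). ∎
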